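# Abstract representations in two-layer networks: a short proof by pairing opposite stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural populations often encode different task variables along orthogonal directions. Wang, Johnston and Fusi showed that this abstract geometry appears at every global minimum of a regularized, finite-width ReLU network trained to report several binary variables, when the inputs are whitened or target-aligned. Their derivation passes through a mean-field problem over measures and a copositive program. Here, we give a direct and elementary proof. Pairing each stimulus with one that has the opposite labels gives a sharp bound on the label signal that one neuron can carry. Completing the square in the loss then identifies all global minima, at every width covered by the original theorem and for all of its input geometries at once. The argument also extends to threshold and odd activation functions, to anisotropic tasks, and to some inputs that are not target-aligned.

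## I. Introduction

Why should a population of neurons encode one task variable in the same way whatever the values of the others? Such abstract representations are found in hippocampus and prefrontal cortex, where they allow a linear readout to generalize to new conditions [2]. They also arise in networks trained on several classifications of the same stimuli [3], to a degree that depends on the input geometry and the nonlinearity [4].

Wang, Johnston and Fusi [1] turned this observation into a theorem. For a two-layer ReLU network with $d$ binary outputs and at least $2d$ hidden neurons, all global minima share one hidden kernel, that of a hypercube, and each active neuron is tuned to a single label. To show this, they eliminate the weights, relax the resulting energy to a convex functional of a measure, and derive its KKT conditions. They then solve a self-consistent copositivity problem, extend the solution to each input geometry, and return to finite width.

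Here, we prove the theorem directly in the space of weights. The labels change sign between opposite stimuli, so a neuron contributes only through the difference between its responses to them. If its two preactivations are $s$ and $t$, then

$$([s]_+-[t]_+)^2\le (s-t)^2\qquad\text{and}\qquad([s]_+-[t]_+)^2\le s^2+t^2 .$$

A weighted sum of these two inequalities replaces the copositive program.

Section II introduces the model and an identity for the loss. Section III states and proves the theorem. These two sections contain the entire proof and use no outside result. Sections IV and V treat other nonlinearities and other data, with two details placed in the Supplementary Information (SI). Section VI discusses related work.

## II. The framework

### A. Task and network model

We use the model of [1]. There are $P=n2^d$ stimuli $p=(\mathbf y,j)$, with label vector $\mathbf y\in\{\pm1\}^d$ and within-class index $j\in\{1,\dots,n\}$. The label vectors form the columns of $Y\in\mathbb R^{d\times P}$. Its rows $\mathbf v_i^T$ satisfy

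$$\mathbf v_i\cdot\mathbf v_l=P\delta_{il},\qquad \mathbf 1\cdot\mathbf v_i=0 .$$

The columns of $X$ are the inputs, each with a final entry $1$ for the bias. The input and output kernels are $K_X=X^TX$ and $K_Y=Y^TY$.

Hidden neuron $k\in\{1,\dots,M\}$ has incoming weights $\mathbf w_k$, including its bias, and outgoing weights $\mathbf a_k\in\mathbb R^d$. Its preactivations and responses across stimuli are $\mathbf h_k=X^T\mathbf w_k$ and $\mathbf r_k=\phi(\mathbf h_k)$. The network output and the hidden kernel are

$$F=\sum_k\mathbf a_k\mathbf r_k^T,\qquad K=\sum_k\mathbf r_k\mathbf r_k^T .$$

With $\lambda_1,\lambda_2>0$, the loss is

$$E=\|Y-F\|^2+\sum_k\left(\lambda_1\|\mathbf w_k\|^2+\lambda_2\|\mathbf a_k\|^2\right).\tag{1}$$

Norms and inner products are Euclidean or Frobenius, and $A\preceq B$ means that $B-A$ is positive semidefinite.

### B. The hidden kernel determines the parallelism score

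A coding vector for label $i$ is the change in class-averaged hidden activity when $y_i$ goes from $-1$ to $+1$ with the other labels fixed. The parallelism score ($PS$) is the average cosine between coding vectors for the same label [1,2].

Suppose $K=a\mathbf 1\mathbf 1^T+bK_Y$ with $b>0$. The constant term cancels in differences, so coding vectors for labels $i$ and $l$ have inner product $4b\,\delta_{il}$. Hence $PS=1$, and the representation is abstract. Since the coding vectors are nonzero, $PS$ is continuous in $K$ at such a kernel.

### C. Completing the square gives an optimality condition

For any $Z\in\mathbb R^{d\times P}$, put $E_*=2\langle Z,Y\rangle-\|Z\|^2$. Expanding the squares and using $\langle Z,F\rangle=\sum_k\mathbf a_k\cdot Z\mathbf r_k$ gives

$$E=E_*+\|Y-Z-F\|^2+\lambda_2\sum_k\Big\|\mathbf a_k-\frac{Z\mathbf r_k}{\lambda_2}\Big\|^2+\sum_k\Big(\lambda_1\|\mathbf w_k\|^2-\frac{\|Z\mathbf r_k\|^2}{\lambda_2}\Big).\tag{2}$$

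Suppose that, for some $\gamma>0$, every neuron obeys

$$\|Y\mathbf r\|^2\le P\gamma\,\|\mathbf w\|^2 .\tag{3}$$

Call a neuron *tight* if equality holds. Set

$$\tau=\sqrt{\frac{\lambda_1\lambda_2}{P\gamma}},\qquad b_*=\frac{\lambda_2}{P}\Big(\frac1\tau-1\Big)=\sqrt{\frac{\lambda_2\gamma}{\lambda_1P}}-\frac{\lambda_2}{P},\tag{4}$$

and take $Z=\tau Y$. Every term after $E_*$ in Eq. (2) is then nonnegative. Thus $E\ge E_*$, with equality exactly when

$$\text{every neuron is tight},\qquad \mathbf a_k=\frac{\tau}{\lambda_2}Y\mathbf r_k\ \text{ for all }k,\qquad K\mathbf v_i=Pb_*\mathbf v_i\ \text{ for all }i.\tag{5}$$

The third condition is $F=Y-Z$, because the second gives $F=ZK/\lambda_2$.

## III. Pairing opposite stimuli identifies all global minima of the ReLU network

In this section $\phi(z)=[z]_+$. Pair the stimulus $p=(\mathbf y,j)$ with $\bar p=(-\mathbf y,j)$. Every $\mathbf h\in\mathbb R^P$ splits into an even and an odd part,

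$$h_e(p)=\tfrac12\big(h(p)+h(\bar p)\big),\qquad h_o(p)=\tfrac12\big(h(p)-h(\bar p)\big).$$

Let $\Pi_e$ and $\Pi_o$ be the corresponding orthogonal projections. The vector $\mathbf 1$ is even, and each $\mathbf v_i$ is odd.

We assume that there are numbers $s_0>s_Y>0$ such that

$$\ker(K_X-s_0I)=\mathbb R\mathbf 1,\qquad K_X\mathbf v_i=s_Y\mathbf v_i\ \text{ for all } i,\qquad K_X\preceq G\equiv s_0\Pi_e+s_Y\Pi_o,\tag{6}$$

and we define $\gamma$ by $1/\gamma=1/s_0+1/s_Y$.

**Main result.** *Assume Eq. (6), $M\ge2d$, and $\lambda_1\lambda_2<P\gamma$ (that is, $b_*>0$). At every global minimum of the loss,*

$$K=b_*\left(d\,\mathbf 1\mathbf 1^T+K_Y\right),\tag{7}$$

*so $PS=1$. The global minima are exactly the networks in which each neuron has the form*

$$\mathbf h_k=\alpha_k(\mathbf 1\pm\mathbf v_i),\qquad \mathbf w_k=XG^{-1}\mathbf h_k,\qquad \mathbf a_k=\pm\frac{\tau P}{\lambda_2}\alpha_k\mathbf e_i\tag{8}$$

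*for some label $i$, sign $\pm$ and $\alpha_k\ge0$, with $\sum\alpha_k^2=b_*/2$ in each of the $2d$ groups $(i,\pm)$.*

### A. Whitened and target-aligned inputs satisfy the assumption

The theorem of [1] concerns the following inputs.

**(1) Whitened input, $n\ge1$.** Here $K_X=\operatorname{diag}(C_1,\dots,C_{2^d})+\mathbf 1\mathbf 1^T$. Each within-class block is positive definite and has largest eigenvalue $c$, attained on the constant vector. Take $s_0=P+c$ and $s_Y=c$.

**(2) Target-aligned input, $n=1$.** Here $K_X$ has eigenvalue $c_0$ on $\mathbf 1$, eigenvalue $c_Y<c_0$ on the $\mathbf v_i$, and all other eigenvalues in $(0,c_Y]$. Take $s_0=c_0$ and $s_Y=c_Y$.

In both cases, $\mathbf 1$ and the $\mathbf v_i$ have the required eigenvalues, and all eigenvalues on $\mathbf 1^\perp$ are at most $s_Y$. Since $\mathbf 1\mathbf 1^T\preceq P\Pi_e$,

$$K_X\preceq s_YI+(s_0-s_Y)\mathbf 1\mathbf 1^T/P\preceq G .$$

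**(3) Target-aligned input, $n\ge2$.** Here $K_X=K_X^0\otimes C+\mathbf 1\mathbf 1^T$, with $K_X^0$ as in case (2) and $C$ a block as in case (1). The eigenvalues on $\mathbf 1$ and $\mathbf v_i$ are $s_0=P+cc_0$ and $s_Y=cc_Y$. Those on $\mathbf 1^\perp$ are at most $cc_0<s_0$. By case (2),

$$K_X\preceq c\,K_X^0\otimes I+P\Pi_e\preceq c\,(c_0\Pi_e+c_Y\Pi_o)+P\Pi_e=G .$$

### B. A bound for a single neuron

We now prove Eq. (3). We use three properties of the ReLU response $\mathbf r$ to $\mathbf h=X^T\mathbf w$, valid for all stimuli $p,q$:

- **(R1)** $r(p)$ lies between $0$ and $h(p)$.
- **(R2)** $|r(p)-r(q)|\le|h(p)-h(q)|$.
- **(R3)** $r(p)\ge0$.

They give the two inequalities of the Introduction, summed over pairs:

$$\|\mathbf h_o\|^2\ge\|\mathbf r_o\|^2,\qquad \|\mathbf h\|^2\ge\|\mathbf r\|^2=2\|\mathbf r_o\|^2+\sum_p r(p)r(\bar p)\ge2\|\mathbf r_o\|^2.\tag{9}$$

Expanding a square and using $K_X\preceq G$ also gives

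$$0\le\|\mathbf w-XG^{-1}\mathbf h\|^2\le\|\mathbf w\|^2-\mathbf h^TG^{-1}\mathbf h.\tag{10}$$

Therefore

$$\|\mathbf w\|^2\ \ge\ \mathbf h^TG^{-1}\mathbf h=\frac{\|\mathbf h\|^2}{s_0}+\Big(\frac1{s_Y}-\frac1{s_0}\Big)\|\mathbf h_o\|^2\ \ge\ \frac{\|\mathbf r_o\|^2}{\gamma}\ \ge\ \frac{\|Y\mathbf r\|^2}{P\gamma}.\tag{11}$$

The last step holds because the vectors $\mathbf v_i/\sqrt P$ are odd and orthonormal. This proves Eq. (3).

### C. Only neurons tuned to one label attain the bound

For a tight neuron, all three inequalities in Eq. (11) are equalities.

The middle one forces equality throughout Eq. (9). By (R1) and (R3), this means that $\mathbf h=\mathbf r\ge0$ and that $\mathbf h$ vanishes on at least one member of each pair. Hence $\mathbf h_e=|\mathbf h_o|$ entrywise.

The last one gives $\mathbf h_o=\sum_iu_i\mathbf v_i$ for some $\mathbf u\in\mathbb R^d$.

The first one gives $\mathbf w=XG^{-1}\mathbf h$, by Eq. (10). Multiplying by $X^T$ yields $\mathbf h_e+\mathbf h_o=K_X\mathbf h_e/s_0+\mathbf h_o$. By Eq. (6), $\mathbf h_e=\alpha\mathbf 1$ for some $\alpha$.

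Together, these say that $|\mathbf u\cdot\mathbf y|=\alpha$ for every $\mathbf y\in\{\pm1\}^d$. The maximum of $|\mathbf u\cdot\mathbf y|$ over the cube is $\sum_i|u_i|$, and its root mean square is $(\sum_iu_i^2)^{1/2}$. These agree only if at most one $u_i$ is nonzero. Thus

$$\mathbf h=\mathbf r=\alpha(\mathbf 1\pm\mathbf v_i),\qquad\alpha\ge0.\tag{12}$$

Conversely, for any such $\mathbf h$, the weights $\mathbf w=XG^{-1}\mathbf h$ satisfy $X^T\mathbf w=\mathbf h$. They give $\|\mathbf w\|^2=\alpha^2P/\gamma$ and $Y\mathbf r=\pm\alpha P\mathbf e_i$, so this neuron is tight.

### D. Kernel and weights of the optimal network

We have shown that the first two conditions in Eq. (5) are equivalent to Eq. (8). Let $m_i^\pm$ be the sum of $\alpha_k^2$ over the group $(i,\pm)$. Then

$$K\mathbf v_i=P(m_i^+-m_i^-)\mathbf 1+P(m_i^++m_i^-)\mathbf v_i ,$$

so the third condition says that $m_i^+=m_i^-=b_*/2$ for every $i$.

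This can be met whenever $M\ge2d$, by placing one neuron in each group and setting all remaining weights to zero. Hence $E_*$ is the minimum of the loss, and Eq. (5) describes all minimizers. Their kernel is

$$K=\frac{b_*}2\sum_{i}\sum_\pm(\mathbf 1\pm\mathbf v_i)(\mathbf 1\pm\mathbf v_i)^T=b_*\left(d\,\mathbf 1\mathbf 1^T+K_Y\right).$$

This proves the main result. ∎

Equation (8) also shows that all stimuli in a class collapse to one hidden vector, and that each active neuron projects to exactly one output.

Our $b_*$ agrees with [1] for whitened input with $n=1$ and for target-aligned input with $n\ge2$. The coefficients printed there for the other two cases, and for the anisotropic task below, differ from ours. They also disagree with those two formulas where the cases overlap, so we take them to be misprints.

## IV. The same argument applies to other nonlinearities

Following [1], let $\phi_+$ be continuous and nondecreasing on $[0,\infty)$, with $\phi_+(0)=0$. Assume that $B(z)=\phi_+(z)/z$ is nonincreasing and tends to $B_0\in(0,\infty)$ as $z\downarrow0$. A *threshold* activation extends $\phi_+$ by zero to negative arguments, and an *odd* activation extends it antisymmetrically.

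Rescaling the incoming weights lets us take $B_0=1$, with $\lambda_1$ replaced by $\lambda_1/B_0^2$. For $0<t<s$,

$$0\le\phi_+(s)-\phi_+(t)\le B(t)(s-t)\le s-t .$$

Both classes therefore satisfy (R1) and (R2). We continue to assume Eq. (6), and $b_*>0$ for the relevant value of $\gamma$.

### A. Threshold activation

Here (R3) holds as well. The derivations of Eqs. (11) and (12) used nothing else about $\mathbf r$. So $E\ge E_*$, and equality forces $K=K_*\equiv b_*(d\,\mathbf 1\mathbf 1^T+K_Y)$. It also forces every $\mathbf h_k$ into the set $\mathcal A$ formed by the $2d$ rays of Eq. (12).

### B. Odd activation

Without (R3), we still have

$$\|\mathbf w\|^2\ge\frac{\|\mathbf h_e\|^2}{s_0}+\frac{\|\mathbf h_o\|^2}{s_Y}\ge\frac{\|\mathbf r_o\|^2}{s_Y}\ge\frac{\|Y\mathbf r\|^2}{Ps_Y},$$

which is Eq. (3) with $\gamma=s_Y$. A tight neuron has $\|\mathbf h\|=\|\mathbf r_o\|\le\|\mathbf r\|$, so $\mathbf h=\mathbf r$ by (R1). This vector is odd and, by the last step, lies in $\mathcal A\equiv\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_d\}$. By Eq. (5), $E=E_*$ then forces $K=K_*\equiv b_*K_Y$. The geometry is again abstract, but single neurons may mix labels.

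### C. Wide networks approach the bound

For the threshold class, start from the optimal ReLU network with $M_0=2d$ neurons. For the odd class, start from the linear network with $M_0=d$ neurons given by

$$\mathbf h_i=\sqrt{b_*}\,\mathbf v_i,\qquad\mathbf w_i=X\mathbf h_i/s_Y,\qquad\mathbf a_i=\tau Y\mathbf h_i/\lambda_2 .$$

Both networks satisfy Eq. (5) with $\mathbf r_k=\mathbf h_k$.

Replace each neuron by $m=\lfloor M/M_0\rfloor$ copies with activation $\phi$, and divide all weights by $\sqrt m$. The penalty is unchanged, and the output is

$$\sum_k\mathbf a_k\sqrt m\,\phi(\mathbf h_k/\sqrt m)^T\longrightarrow\sum_k\mathbf a_k\mathbf h_k^T\qquad(M\to\infty).$$

The minimal loss thus tends to $E_*$. A compactness argument (SI §1) then shows that *for any choice of global minimum at each width,*

$$K\to K_*,\qquad PS\to1,\qquad\sum_k\operatorname{dist}(\mathbf h_k,\mathcal A)^2\to0.\tag{13}$$

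If $\phi_+(z)=z$ on an interval $[0,\delta]$, the copied network attains $E_*$ exactly once $M\ge2d\lceil2b_*/\delta^2\rceil$ (threshold) or $M\ge d\lceil b_*/\delta^2\rceil$ (odd). All global minima then have $K=K_*$. These widths differ from those printed in [1]. Their order $d\,b_*/\delta^2$ is necessary in general, since for $\phi_+(z)=\min(z,\delta)$ no diagonal entry of $K$ exceeds $M\delta^2$.

## V. Extensions

We return to ReLU and take $n=1$.

### A. Inputs that are not target-aligned

Suppose each product $\prod_{i\in S}y_i$, viewed as a vector in $\mathbb R^P$, is an eigenvector of $K_X$ with eigenvalue $c_S$. Let $c_\emptyset=c_0$ and $c_{\{i\}}=c_Y$, with $c_0>c_Y>0$. Equation (6) holds if

$$c_S\le c_Y\ \text{ for odd }|S|,\qquad c_S<c_0\ \text{ for even }|S|\ge2 .$$

Even interactions may therefore be stronger than the labels themselves. The kernel $K_X$ may also be singular.

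For $d=2$, the only interaction is XOR, and the strict inequality $c_{\{1,2\}}<c_0$ cannot be relaxed. At equality $K_X=G$, and Eq. (11) still holds. Take one neuron per stimulus $p$, with $\mathbf h=2\sqrt{b_*}\,\mathbf e_p$ and $\mathbf w=XG^{-1}\mathbf h$. Every step of Eq. (11) is an equality, since $\mathbf v_1,\mathbf v_2$ span the odd vectors. Moreover, $K=Pb_*I$. With the readout of Eq. (5), this network is a global minimum with $PS=0$.

### B. Anisotropic inputs and outputs

As in [1], let the rows of $Y$ be $\sqrt{\eta_i}\,\mathbf v_i^T$ with $\eta_i>0$. Let $K_X$ have eigenvalue $c_0$ on $\mathbf 1$, eigenvalue $c_i\in(0,c_0)$ on $\mathbf v_i$, and all other eigenvalues in $(0,\min_ic_i]$. Put $1/\gamma_i=1/c_0+1/c_i$. The single-neuron bound becomes (SI §2)

$$\sum_i\frac{(\mathbf v_i\cdot\mathbf r)^2}{P\gamma_i}\le\|\mathbf w\|^2,\tag{14}$$

with equality exactly when $\mathbf h=\alpha(\mathbf 1\pm\mathbf v_i)$, $\alpha\ge0$, and $\mathbf w=XK_X^{-1}\mathbf h$.

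Apply Eq. (2) with the rows of $Z$ equal to $\sqrt{\lambda_1\lambda_2/(P\gamma_i)}\,\mathbf v_i^T$. By Eq. (14), the last sum is nonnegative. The condition $ZK/\lambda_2=Y-Z$ reads $K\mathbf v_i=Pb_i\mathbf v_i$, where

$$b_i=\sqrt{\frac{\lambda_2\eta_i\gamma_i}{\lambda_1P}}-\frac{\lambda_2}P .$$

If all $b_i>0$ and $M\ge2d$, the computation of Section III D gives $m_i^\pm=b_i/2$. Every global minimum then has

$$K=\sum_ib_i\left(\mathbf 1\mathbf 1^T+\mathbf v_i\mathbf v_i^T\right).$$

This is the kernel of a rectangular box, and $PS=1$.

## VI. Discussion

The proof assigns a role to each feature of the model. Because ReLU is contractive, a difference in response requires at least as large a difference in preactivation. Because responses are nonnegative, an odd signal requires an even component at least as large. The cheapest even component is a constant, and the only linear functions with constant magnitude on the cube are multiples of single labels.

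The theorem, and the results for other nonlinearities and anisotropic tasks, are due to Wang, Johnston and Fusi [1]. Our description of their derivation follows their main text; we did not have its supplement. What is added here is the pairing bound of Eq. (11), its equality case, and the weaker assumption of Eq. (6). These remove the need for measures, KKT conditions, self-consistency and copositivity, and for the majorization and perturbation arguments used with general activations. Reference [1] also reports local optimality results for deep networks and an analysis of recurrent networks. These are separate from the two-layer theorem, and we do not address them. For the learning dynamics of abstraction, see [11].

Two other lines of work supply ideas that we use. The first treats regularized ReLU networks by convex duality [5,6]. Equation (2) is weak duality for the dual problem of Sahiner et al. [6], written as an identity, with $Z$ as the dual variable. Their closed-form solution for whitened data needs nonnegative singular vectors, so it does not apply to the sign-changing $\mathbf v_i$. The use of Carathéodory's theorem to bound the number of neurons, as in SI §1, is standard in that literature and also appears in [1].

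The second derives modular tuning from nonnegativity and energy costs [7–9]. The last step of Section III C is a form of the observation by Whittington et al. [7] that a neuron mixing several factors needs a larger bias to stay nonnegative. In the autoencoder theorems of [8,9], activity is affine in the factors by construction, whereas here this has to be derived. Splitting a ReLU response into odd and even parts is also a familiar device for symmetric input distributions [10]. We apply it to the symmetry of the labels, which the inputs need not share.

## Supplementary Information

### §1. Convergence of global minima in wide networks

Minima exist at every width because the loss is continuous and coercive. Call a triple $(\mathbf w,\mathbf r,\mathbf a)$ *admissible* if $\mathbf r$ and $\mathbf h=X^T\mathbf w$ satisfy (R1) and (R2), and also (R3) in the threshold case. The admissible triples form a closed cone.

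Equation (1) defines $E$ for any finite list of such triples. The arguments of Sections IV A and IV B apply to these lists, since they use only (R1)–(R3). Thus $E=E_*$ forces $K=K_*$ and $\mathbf h_k\in\mathcal A$ for all $k$.

Define

$$\Psi(\mathbf w,\mathbf r,\mathbf a)=\left(\mathbf r\mathbf r^T,\ \mathbf a\mathbf r^T,\ \lambda_1\|\mathbf w\|^2+\lambda_2\|\mathbf a\|^2,\ \operatorname{dist}(X^T\mathbf w,\mathcal A)^2\right)\in\mathbb R^N,$$

where $N=P^2+dP+2$. This map is continuous and homogeneous of degree two. Its sum over a list determines $K$, $E$ and $D\equiv\sum_k\operatorname{dist}(\mathbf h_k,\mathcal A)^2$.

Carathéodory's theorem for cones states that a nonnegative combination of vectors in $\mathbb R^N$ is a nonnegative combination of at most $N$ of them [12]. By homogeneity, the coefficients can be absorbed into the triples. So each global minimum can be replaced by a list of exactly $N$ admissible triples, padded with zeros, with the same $K$, $E$ and $D$.

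These lists are bounded uniformly in $M$, since $E\le\|Y\|^2$ bounds the weights and $\|\mathbf r\|\le\|X^T\mathbf w\|$. By Section IV C, every limit point as $M\to\infty$ is an admissible list with $E=E_*$. It therefore has $K=K_*$ and $D=0$. With the continuity of $PS$, this proves Eq. (13). ∎

### §2. The anisotropic single-neuron bound

Put $\mu_i=1/c_i-1/c_0$, order the labels so that $\mu_1\ge\dots\ge\mu_d>0$, and set $\mu_{d+1}=0$. Let $\Delta_l$ be the orthogonal projection onto vectors that change sign when the first $l$ labels are flipped. Define

$$L=\sum_{l=1}^d(\mu_l-\mu_{l+1})\Delta_l .$$

Then $L\mathbf 1=0$, $L\mathbf v_i=\mu_i\mathbf v_i$ and $L\preceq\mu_1I$. The symmetric matrix $K_X^{-1}-I/c_0$ agrees with $L$ on $\mathbf 1$ and the $\mathbf v_i$, and is at least $\mu_1I$ on their orthogonal complement. Hence $K_X^{-1}\succeq I/c_0+L$.

Write $\hat r_i=\mathbf v_i\cdot\mathbf r/\sqrt P$. Property (R2) gives $\|\Delta_l\mathbf h\|^2\ge\|\Delta_l\mathbf r\|^2\ge\sum_{i\le l}\hat r_i^2$. Equation (9) gives $\|\mathbf h\|^2\ge2\|\mathbf r_o\|^2\ge2\sum_i\hat r_i^2$. Using Eq. (10) with $G=K_X$,

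$$\|\mathbf w\|^2\ge\mathbf h^TK_X^{-1}\mathbf h\ge\frac{\|\mathbf h\|^2}{c_0}+\mathbf h^TL\mathbf h\ge\sum_i\Big(\frac2{c_0}+\mu_i\Big)\hat r_i^2=\sum_i\frac{\hat r_i^2}{\gamma_i},$$

which is Eq. (14).

Suppose equality holds. As in Section III C, we get $\mathbf w=XK_X^{-1}\mathbf h$, $\mathbf h=\mathbf r$, $\mathbf h_e=|\mathbf h_o|$ and $\mathbf h_o\in\operatorname{span}\{\mathbf v_i\}$. In particular, $\|\mathbf h_e\|^2=\sum_i\hat r_i^2$ and

$$\mathbf h_e^TK_X^{-1}\mathbf h_e=\sum_i\frac{\hat r_i^2}{\gamma_i}-\sum_i\frac{\hat r_i^2}{c_i}=\frac{\|\mathbf h_e\|^2}{c_0}.$$

The smallest eigenvalue of $K_X^{-1}$ is $1/c_0$, with eigenspace $\mathbb R\mathbf 1$, so $\mathbf h_e$ is constant. Equation (12) follows as before. Conversely, for $\mathbf h=\alpha(\mathbf 1\pm\mathbf v_i)$ with $\alpha\ge0$ and $\mathbf w=XK_X^{-1}\mathbf h$, both sides of Eq. (14) equal $\alpha^2P/\gamma_i$. ∎
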